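# Twice the loss of greedy: deletion-robust coresets for $p$-systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The greedy algorithm loses a factor of about $p$ on a $p$-system. The deletion-robust coreset of Zhang, Tatti and Gionis loses about $2p$, because it pays for greedy selection once before the deletions and once after them. We ask whether the second payment can be avoided, and prove that it cannot.

Our first result is that, for additive objectives, the best ratio achievable with polynomially many queries and a coreset of polynomial size is exactly $1/\min\{p^2,2p\}$. Doing better requires exponentially many queries or a constant fraction of all items, even against a static adversary. For non-decreasing submodular objectives and $p\ge2$, the optimal loss thus lies between $2p$ and $2p+2$.

Our second result is that nearly this ratio is achievable with very few items. For rank $k$ and $d$ deletions, we give a polynomial-time algorithm that keeps $\lceil k/p\rceil+\lceil d/(\epsilon p)\rceil$ items and has ratio $(1-2\epsilon)/((2+\epsilon)p+2)$. The previous size was $O(k+d\log(k)/\epsilon)$. For fixed $\epsilon$, the new size is optimal up to a constant that does not depend on $k$, $d$ or $p$.

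## I. Introduction

A system that selects items from a large collection may learn only later that some of them are unavailable, for example because their owners have withdrawn them. A *deletion-robust coreset* prepares for this event. It is a small subset, chosen in advance, from which a good solution can be extracted after at most $d$ items are deleted.

Zhang, Tatti and Gionis [1] construct such coresets for non-decreasing submodular maximization over a $p$-system of rank $k$. Their offline algorithm keeps $O(k+d\log(k)/\epsilon)$ items and has ratio close to $1/(2p+2)$. This is half of what greedy guarantees without deletions [2], [3]. Their analysis splits an optimal solution into the items that were kept and those that were discarded, and charges each part to a different greedy solution.

There is good reason to suspect that this double charge is wasteful. The same losses, $2p$ for additive and $2p+2$ for submodular objectives, arose from a similar split in random-order streaming [5]. In that model they were later reduced to $p+O(1)$ [6]. We therefore ask:

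> *Must a deletion-robust coreset pay for the constraint twice, and how many items does it need in order to reach the best ratio?*

**Table I.** Coresets for $p$-systems against a static adversary, with polynomially many queries. Here $n$ is the number of items, and $c>0$ depends on $p$ and $\epsilon$.

| Source | Objective | Ratio | Coreset size |
|---|---|---|---|
| Zhang et al. [1] | submodular | $\frac{1}{p+1+(p+1)/(1-\epsilon)}$ | $O(k+d\log(k)/\epsilon)$ |
| Corollary 7 | submodular | $\frac{1-2\epsilon}{2p+2}$ | $\lceil k/p\rceil+d$ |
| Corollary 7 | submodular | $\frac{1-2\epsilon}{(2+\epsilon)p+2}$ | $\lceil k/p\rceil+\lceil d/(\epsilon p)\rceil$ |
| Corollary 7 | additive | $\frac{1-2\epsilon}{2p}$ | $\lceil k/p\rceil+d$ |
| Theorem 2, using the coreset of [7] | additive | $\frac1{\min\{p^2,2p\}}$ | $k(d+1)$ |
| *Impossible*, Dütting et al. [8] | additive | above $\frac{m}{k+d}$ | $m$ |
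| *Impossible*, Theorem 1 | additive | above $\frac1{\min\{p^2,2p\}}+\epsilon$ | $cn$ |

We make two contributions.

- **The optimal ratio.** We determine the optimal ratio for additive objectives and every real $p>1$. For $p\ge2$, robustness doubles the loss of greedy exactly. Consequently, the loss $2p+2$ for submodular objectives is within an additive $2$ of optimal. For $p$-systems, this rules out any improvement of the leading constant in the offline ratio, which [1] lists as a direction for future work.
- **The optimal size.** We reach nearly the optimal ratio with $O(\lceil (k+d)/p\rceil)$ items for fixed $\epsilon$. This removes the logarithm from the size in [1] and saves a further factor $p$. When $p$ is large and $k=O(d)$, the coreset is much smaller than the set that the adversary deletes.

Section II fixes the model and Section III reviews earlier work. Section IV proves the lower bound, Section V presents the algorithm, and Section VI concludes. Our results are theoretical, and we report no experiments.

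## II. Problem definition

**Objective.** Let $V$ be a set of $n$ items. The objective $f:2^V\to\mathbb R_+$ is non-decreasing and satisfies $f(\emptyset)=0$. It is *submodular*: the gain $f(v\mid X)=f(X+v)-f(X)$ does not increase as $X$ grows. We write $f(v)$ for $f(\{v\})$. We call $f$ *additive* if $f(X)=\sum_{v\in X}f(v)$ for all $X$.

**$p$-system.** Let $\mathcal M\subseteq2^V$ be a non-empty family of *feasible* sets that is closed under taking subsets. A *base* of $Y\subseteq V$ is an inclusion-maximal feasible subset of $Y$. For real $p\ge1$, the family is a *$p$-system* if $|X'|\le p|X|$ whenever $X$ is a base of some $Y$ and $X'\subseteq Y$ is feasible. Its *rank* $k$ is the largest size of a feasible set. Algorithms know $p$, $k$ and $d$, and access $f$ and $\mathcal M$ through value and feasibility queries.

**Robust coreset.** A first algorithm $\mathcal A_1$ chooses $R\subseteq V$. Then a set $D\subseteq V$ with $|D|\le d$ is revealed, and a second algorithm $\mathcal A_2$ outputs a feasible set $\mathrm{ALG}\subseteq R\setminus D$. The adversary is *static*: $D$ may depend on the instance and the algorithms, but not on their random bits. Let $\mathrm{OPT}$ be a most valuable feasible subset of $V\setminus D$.

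**Problem 1** ([1]). Design $(\mathcal A_1,\mathcal A_2)$ such that $|R|\le m$ always, and $\mathbb E[f(\mathrm{ALG})]\ge\alpha f(\mathrm{OPT})$ for every instance and every $D$. We call $m$ the *size* and $\alpha$ the *ratio*.

Our lower bound allows $\mathcal A_2$ to read the entire memory of $\mathcal A_1$ and to query any subset of $V$. In our algorithms, $\mathcal A_2$ queries only subsets of $R\setminus D$.

## III. Related work

**Deletion-robust coresets.** Mirzasoleiman et al. [7] keep $d+1$ disjoint solutions, so that one of them escapes deletion. Smaller coresets are known for cardinality constraints [9], [10] and for matroids [8]. Feldman et al. [11] exceed ratio $1/2$ under a cardinality constraint.

Zhang et al. [1] is the closest work, and has the best previous bounds for $p$-systems that we know. For an intersection of $p$ matroids, they also obtain ratio $(1-2\epsilon)/(4p)$ with $k+d/\epsilon$ items in one pass. Our algorithm applies to that constraint too, but it is offline.

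Dütting et al. [8] observe that $\alpha\le m/(k+d)$. To see this, take $k+d$ items of unit value under a cardinality bound $k$, and delete $d$ of them at random.

**Maximization over $p$-systems.** Greedy has ratio $1/p$ for additive objectives [2] and $1/(p+1)$ for submodular ones [3]. Badanidiyuru and Vondrák [4] hide one large feasible set to show that exceeding $1/p$ by a constant takes exponentially many queries. Our construction uses such a set in every layer. Layered $p$-systems also appear in the streaming lower bounds of Buchbinder et al. [5] and Aggarwal [6]. The new feature of our layers is that *surviving* items trigger a restriction that cannot be detected before the deletions.

**Algorithmic tools.** Feldman et al. [12] showed that greedy tolerates sampling at rate about $1/p$ on $p$-extendible systems. Lemma 9 uses their device of revealing the sample during the run. Combining no-regret learning with an approximate optimizer is an established method in robust optimization [13], [14]. Gradient descent on the Lovász extension is used by Hazan and Kale [15]. We draw the coreset from the strategies of *both* players in the resulting game.

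## IV. The optimal ratio

Write $\varphi(p)=\min\{p^2,2p\}$. Our main result is the following lower bound.

**Theorem 1.** *For every $p>1$ and $\epsilon>0$ there are a constant $c>0$ and infinitely many pairs $(k,d)$ with $k\le d\le k/c$ for which the following holds. Let $m\ge k$, and let $(\mathcal A_1,\mathcal A_2)$ be randomized algorithms that keep at most $m$ items and make at most $2^{ck}$ feasibility queries in total. Then there are a $p$-system of rank $k$ on at most $m/c$ items, an additive objective, and a fixed set of $d$ deletions such that*
$$\mathbb E[f(\mathrm{ALG})]\le\Big(\frac1{\varphi(p)}+\epsilon\Big)f(\mathrm{OPT}).$$

In particular, no algorithm with polynomially many queries and coreset size $2^{o(k+d)}$ has ratio above $1/\varphi(p)$. The bound is attained by the disjoint solutions of [7], as we show in the Appendix.

**Theorem 2.** *For additive objectives and every $p\ge1$, there is a deterministic polynomial-time algorithm with size $k(d+1)$ and ratio $1/\varphi(p)$. With unrestricted computation, the same size allows ratio $1/2$ for every submodular objective and every $p$.*

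For $p\ge2$, the query limit alone thus costs a factor $p$, and the size limit alone costs at most a factor $2$. Together they cost the full product.

### A. Proof of Theorem 1

The instance has layers of rapidly growing size. Each layer contains a pool, most of which will be deleted. Every layer but the first also contains a large supply of interchangeable items. Once a solution uses many surviving items of one pool, the supply in all later layers becomes tightly restricted, except for a few hidden substitutes.

An algorithm that knows the survivors can trigger the restriction and find the substitutes. Before the deletions it cannot do so, and it therefore discards almost all of them.

**Parameters.** For $1<q<p$ and $0<\delta\le\min\{1,q-1\}$, let $\sigma=\max\{q-1,1+\delta\}$. As $\delta\to0$, the quantity $\sigma/(q(\sigma+q-1))$ tends to $1/\varphi(q)$. Since $\varphi$ is continuous, we can fix rational $q$ and $\delta$ such that
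$$\frac{\sigma}{q(\sigma+q-1)}+4\delta\le\frac1{\varphi(p)}+\epsilon.\tag{1}$$
Let $L=\lceil1/\delta\rceil$ and $\lambda=\delta/(6q)$, and fix an integer $\Lambda\ge1+q^2/(p-q)$. Let $u$ be any sufficiently large integer for which $\delta u$, $qu$, $q^2u$ and $2qu/\lambda$ are integers. Put $u_j=\Lambda^ju$.

**Items.** The layers are disjoint sets $V_j=P_j\sqcup Q_j$ for $j=0,\dots,L$. The pool $P_j$ has $2qu_j/\lambda$ items. The supply $Q_j$ has $\lceil m/\lambda\rceil$ items for $j\ge1$, and $Q_0=\emptyset$. An item of $V_0$ has value $(\sigma-1)/u_0$. An item of $V_j$ with $j\ge1$ has value $1/(Lu_j)$.

Independently in each layer, choose uniformly at random:

- the *survivors* $B_j\subseteq P_j$, with $|B_j|=2qu_j$;
- a *hidden solution* $A_j\subseteq B_j$, with $|A_j|=qu_j$;
- independently of these, the *substitutes* $Z_j\subseteq Q_j$, with $|Z_j|=q(q-1)u_j$ for $j\ge1$ and $Z_0=\emptyset$.

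Write $A$, $B$ and $Z$ for the unions over all layers. The deleted set is $D=\bigcup_j(P_j\setminus B_j)$, and $d=|D|$.

**Feasible sets.** For $X\subseteq V$, write $X_j=X\cap V_j$. We say that $X$ *marks* layer $j$ if $|X\cap B_j|>\delta u_j$. A layer $j\ge1$ is *open* for $X$ if $X$ marks no layer $i<j$. Layer $0$ is never open. A set $X$ belongs to $\mathcal M$ if every $X_j$ has at least one of the following types:

- (i) $|X_j|\le qu_j$ and $|X_j\setminus Z_j|\le u_j$;
- (ii) $X_j\subseteq P_j\cup Z_j$ and $|X_j\cap P_j|\le u_j$;
- (iii) $X_j\subseteq A_j\cup Z_j$;
- (iv) layer $j$ is open for $X$, $|X_j|\le qu_j$, and $|X_j\cap Q_j|\le\sigma u_j$.

Removing items preserves each type, so $\mathcal M$ is closed under taking subsets. The set $A\cup Z$ is feasible, avoids $D$, and has the largest possible size in every layer. Hence
$$k=qu_0+q^2\sum_{j=1}^Lu_j,\qquad f(\mathrm{OPT})=q(\sigma-1)+q^2=q(\sigma+q-1).\tag{2}$$
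Since $m\ge k\ge|Z_j|$, the set $Z_j$ has density at most $\lambda$ in $Q_j$. Moreover, $k\le d=O(u)$ and $n=O(m)$, with constants that depend only on $p$ and $\epsilon$. Choose $c>0$, independent of $u$ and $m$, such that $d\le k/c$, $n\le m/c$ and $ck\le\delta u/2$.

We first verify that the instance is legal.

**Lemma 3.** *The family $\mathcal M$ is a $p$-system.*

*Proof.* Let $X$ be a base of $Y$. Define
$$t_j=|Y\cap Z_j|+\min\{|Y\cap P_j|,qu_j\},\qquad r_j=\max\big\{t_j,\ \min\{|Y_j|,qu_j\}\big\}.$$
A subset of $Y_j$ of type (ii) or (iii) has at most $t_j$ items. One of type (i) or (iv) has at most $\min\{|Y_j|,qu_j\}$ items. So every feasible subset of $Y$ has at most $\sum_jr_j$ items. Also, $r_j\le q^2u_j$.

Let $J$ be the largest index such that $X_J$ has none of the types (i)–(iii), and let $J=0$ if there is no such index. We claim that
$$q|X_j|\ge r_j\quad\text{for all }j\ge J.\tag{3}$$

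Fix $j\ge J$. Adding an item to layer $j$ does not affect earlier layers or the openness of layer $j$. It may close later layers, but those have one of the types (i)–(iii) and remain valid. By maximality of $X$, therefore, no item of $Y_j\setminus X_j$ extends $X_j$ to a set of any of the four types.

Every set of at most $u_j$ items has type (i). Thus $|X_j|\ge\min\{|Y_j|,u_j\}$, and it remains to show $q|X_j|\ge t_j$. This is immediate if $|X_j|\ge qu_j$, so assume $|X_j|<qu_j$.

*Case 1: $X_j$ has type (iv).* Any pool item can be added, so $X_j\supseteq Y\cap P_j$. Likewise, $|X\cap Q_j|=\min\{|Y\cap Q_j|,\sigma u_j\}$. This is at least $|Y\cap Z_j|/q$, because $|Z_j|\le q\sigma u_j$. Hence $q|X_j|\ge t_j$.

*Case 2: $X_j$ has one of the types (i)–(iii).* Adding a substitute preserves the type, so $X_j\supseteq Y\cap Z_j$. If $|X_j\setminus Z_j|<u_j$, then adding any item gives type (i). Therefore
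$$|X_j\setminus Z_j|\ge\min\{|Y_j\setminus Z_j|,u_j\}\ge\min\{|Y\cap P_j|,qu_j\}/q.$$
Again $q|X_j|\ge t_j$, which proves (3).

If $J=0$, summing (3) proves the lemma. Otherwise $|X_J|>u_J$, since $X_J$ does not have type (i). Then
$$\sum_{j<J}r_j\le\frac{q^2u_J}{\Lambda-1}\le(p-q)|X|.$$
Together with (3), this gives $\sum_jr_j\le p|X|$. ∎

Next we compare $\mathcal M$ with two simpler families.

- Let $\mathcal M'\subseteq\mathcal M$ be defined like $\mathcal M$, but without type (iii). It is closed under taking subsets, and depends only on $B$ and $Z$.
- Let $\mathcal M''$ consist of the sets $X$ with $|X_0|\le u_0$ and with $|X_j|\le qu_j$ and $|X\cap Q_j|\le\sigma u_j$ for all $j\ge1$. It depends on no random choice.

**Lemma 4.** *Fix $X\subseteq V$.*

*(a) For every choice of $B$ and $Z$, $\ \Pr_A[X\in\mathcal M\setminus\mathcal M']\le(L+1)2^{-u}$.*

*(b) The families $\mathcal M'$ and $\mathcal M''$ disagree on $X$ with probability at most $2(L+1)2^{-\delta u}$.*

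*Proof.* We use the fact that a uniformly random subset of density $\theta$ contains $h$ prescribed items with probability at most $\theta^h$.

(a) If $X\in\mathcal M\setminus\mathcal M'$, then some $X_j$ has type (iii) but not type (ii). So $X\cap P_j$ has more than $u_j$ items and lies in $A_j$. As $A_j$ is a random half of $B_j$, this has probability at most $2^{-u}$ for each $j$.

(b) Suppose first that $|X_j|>qu_j$ for some $j$. Then $X\notin\mathcal M''$. For $X$ to lie in $\mathcal M'$, this $X_j$ must have type (ii). In that case $X\cap Q_j$ has more than $(q-1)u_j\ge\delta u$ items and lies in $Z_j$. This has probability at most $\lambda^{\delta u}\le2^{-\delta u}$.

Suppose now that $|X_j|\le qu_j$ for all $j$. For each $W\in\{B_j,Z_j\}$,
$$\Pr\big[|X\cap W|\ge\delta u_j\big]\le\binom{qu_j}{\delta u_j}\lambda^{\delta u_j}\le\Big(\frac{eq\lambda}{\delta}\Big)^{\delta u_j}\le2^{-\delta u}.$$
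Assume that none of these $2(L+1)$ events occurs. Then every layer $j\ge1$ is open. If such an $X_j$ has type (i) or (ii), then $|X_j|\le u_j+\delta u_j\le\sigma u_j$, so it also has type (iv). In layer $0$, types (i) and (ii) both say that $|X_0|\le u_0$. Hence $X\in\mathcal M'$ if and only if $X\in\mathcal M''$. ∎

The last lemma bounds the value that is available without the hidden solutions and the substitutes.

**Lemma 5.** *If $X\in\mathcal M'$ and $X\cap(D\cup Z)=\emptyset$, then $f(X)\le(1+\delta)\sigma+\delta q$.*

*Proof.* Since $X$ has no substitutes, an $X_j$ of type (i) or (ii) has at most $u_j$ items. If $X$ marks layer $0$, then no layer is open, and $f(X)\le(\sigma-1)+1=\sigma$.

Suppose that $X$ does not mark layer $0$. All pool items of $X$ are survivors, so layer $0$ contributes at most $\delta(\sigma-1)$. For the same reason, an unmarked layer of type (iv) has at most $(\sigma+\delta)u_j$ items. At most one layer is both marked and of type (iv), because such a layer closes all later ones. It contributes at most $q/L\le\delta q$. In total,
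$$f(X)\le\delta(\sigma-1)+(\sigma+\delta)+\delta q=(1+\delta)\sigma+\delta q.\qquad∎$$

*Proof of Theorem 1.* Fix the random bits of both algorithms. The objective does not depend on $A$, $B$ or $Z$, so value queries reveal nothing about them. We compare the real execution with two simulations. A simulation is stopped, with empty output, if it exceeds the query bound or the size bound.

First, run both algorithms with the oracle $\mathcal M'$ and the deletions $D$, and regard the output as one more query. This run is determined by $B$ and $Z$. Thus Lemma 4(a) applies to each of its at most $2^{ck}+1$ queries.

Second, run $\mathcal A_1$ with the oracle $\mathcal M''$. This run is fixed, and it produces a fixed set $R''$ of at most $m$ items. Lemma 4(b) applies to each of its queries.

By a union bound, the probability that any of these queries exposes a disagreement is at most
$$3(L+1)(2^{ck}+1)2^{-\delta u}.$$
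Since $ck\le\delta u/2$, this is at most $\delta$ for large $u$.

Suppose that no disagreement occurs. By induction on the queries, the real execution equals the first simulation, and its first stage equals the second simulation. So $R=R''$. Moreover, the output is feasible in $\mathcal M$, and hence also in $\mathcal M'$. Applying Lemma 5 to $\mathrm{ALG}\setminus Z$ gives
$$f(\mathrm{ALG})\le(1+\delta)\sigma+\delta q+f(R''\cap Z).$$
As $R''$ is fixed,
$$\mathbb E[f(R''\cap Z)]\le\sum_{j=1}^Lm\cdot\frac{|Z_j|}{|Q_j|}\cdot\frac1{Lu_j}\le\lambda q^2\le\delta q.$$
By (2), $f(\mathrm{OPT})\ge\max\{\sigma,q\}$. Therefore
$$\mathbb E[f(\mathrm{ALG})]\le\sigma+\delta\sigma+2\delta q+\delta f(\mathrm{OPT})\le\sigma+4\delta f(\mathrm{OPT}).$$
By (1) and (2), this is at most $(1/\varphi(p)+\epsilon)f(\mathrm{OPT})$.

The bound survives averaging over the random bits, and $f(\mathrm{OPT})$ is the same for every $(A,B,Z)$. So it holds for some fixed choice of $(A,B,Z)$. This choice fixes both the instance and $D$. ∎

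## V. The proposed offline algorithm

We now reduce the size of the coreset. Consider a game in which one player picks a feasible set $S$, the other picks a set $C$ of at most $d$ items, and the first player receives $f(S\setminus C)$.

If the first player does well, then $S$ withstands the real deletions and is worth keeping. Otherwise, $C$ captures much of the value of every good solution, including $\mathrm{OPT}$, and $C$ is worth keeping. Algorithm 1 plays this game approximately and keeps one of the two sets at random. Both sets can be shrunk by a factor of about $p$ at little cost.

**Greedy.** Let $\kappa=\lceil k/p\rceil$. The procedure $\mathrm{Greedy}(g,U)$ starts from the empty set. It repeatedly adds an item of $U$ with the largest gain under $g$ among those that preserve feasibility, breaking ties in a fixed order. It stops when it has $\kappa$ items or no item can be added. Let $\rho=p$ if $f$ is additive, and $\rho=p+1$ in general.

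**Fractional deletions.** For $z\in\mathbb R_+^V$, the Lovász extension is $\hat f(z)=\int_0^\infty f(\{v:z_v>\theta\})\,d\theta$. We use the following facts [16]:

- $\hat f$ is non-decreasing, and $\hat f(\mathbf 1_X)=f(X)$.
- $\hat f$ is convex and positively homogeneous, and hence subadditive.
- The gains of the items, inserted in decreasing order of $z_v$, form a subgradient at $z$. Its $v$-th coordinate lies in $[0,f(v)]$.

Let $K=\{y\in[0,1]^V:\sum_vy_v\le d\}$. Algorithm 1 defines a vector $a\in(0,1]^V$ that scales down very valuable items. Writing $\circ$ for the coordinate-wise product, put
$$g_y(S)=\hat f\big(a\circ(\mathbf 1-y)\circ\mathbf 1_S\big)\qquad(y\in K).$$
By the integral formula, $g_y$ is non-decreasing and submodular in $S$, and it is additive if $f$ is. For fixed $S$, it is convex in $y$.

> **Algorithm 1: Robust coreset for a $p$-system**
>
> *Input:* $\epsilon\in(0,1/2)$ and an integer $1\le b\le d$.
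>
> 1. Remove from $V$ every item $v$ with $f(v)=0$ or $\{v\}\notin\mathcal M$. If no item remains, return $\emptyset$.
> 2. Let $\Delta$ be the $\min\{|V|,d+1\}$-th largest value $f(v)$. Set $H=2k^2\Delta/\epsilon$ and $a_v=\min\{1,H/f(v)\}$.
> 3. Set $T=\lceil4dk^5\rho^2/\epsilon^4\rceil$ and $y^1=0$. For $t=1,\dots,T$:
>    - let $S_t=\mathrm{Greedy}(g_{y^t},V)$;
>    - let $h^t$ be the subgradient of $\ell_t(y)=g_y(S_t)$ at $y^t$ obtained from the facts above;
>    - let $y^{t+1}$ be the Euclidean projection of $y^t-\frac1H\sqrt{d/(kT)}\,h^t$ onto $K$.
> 4. Choose $t\in\{1,\dots,T\}$ uniformly and let $S=S_t$. Draw a set $C$ with $|C|\le d$ and $\Pr[v\in C\mid t]=y^t_v$ for all $v$.
> 5. Let $\rho'=\rho-1+d/b$. With probability $\rho/(\rho+\rho')$, return $R=S$. Otherwise, return a uniformly random subset $R\subseteq C$ of size $\min\{|C|,\kappa+b\}$.

> **Algorithm 2: Solution after deletions**
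>
> Return $\mathrm{Greedy}(f,R\setminus D)$.

Step 4 uses systematic sampling [18]. Place disjoint half-open intervals of lengths $y^t_v$ in $[0,d)$, and draw $\xi$ uniformly from $[0,1)$. Take the items whose intervals contain one of $\xi,\xi+1,\dots,\xi+d-1$.

We may assume $p\le k$, so both algorithms run in time polynomial in $n$, $d$ and $1/\epsilon$. We have not tried to optimize $T$.

**Theorem 6.** *Algorithms 1 and 2 have size at most $\lceil k/p\rceil+b$ and ratio*
$$\frac{1-2\epsilon}{2\rho-1+d/b}.$$

Taking $b=d$ and $b=\min\{d,\lceil d/(\epsilon p)\rceil\}$ gives the following.

**Corollary 7.** *Size $\lceil k/p\rceil+d$ suffices for ratio $(1-2\epsilon)/(2p)$ with an additive objective, and for ratio $(1-2\epsilon)/(2p+2)$ with a submodular one. Size $\lceil k/p\rceil+\lceil d/(\epsilon p)\rceil$ suffices for ratio $(1-2\epsilon)/((2+\epsilon)p+2)$ with a submodular objective.*

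Since $\alpha\le m/(k+d)$, any ratio $\Omega(1/p)$ requires size $\Omega((k+d)/p)$. The last size is therefore optimal up to a factor that depends only on $\epsilon$.

### A. Proof of Theorem 6

The classical analysis of greedy [2], [3] uses only its first $\kappa$ steps. We verify this in the Appendix.

**Lemma 8.** *Let $g$ be non-decreasing and submodular with $g(\emptyset)=0$. Let $G=\mathrm{Greedy}(g,U)$, and let $O\subseteq U$ be feasible. Then $g(O\cup G)\le(p+1)g(G)$. If $g$ is additive, then $g(O)\le p\,g(G)$.*

Next we show that sampling in Step 5 increases the loss of greedy only by the additive term $d/b-1$.

**Lemma 9.** *Fix $D$, a set $C$ with $|C|\le d$, and a feasible set $O\subseteq C\setminus D$. Let $C'$ be a uniformly random subset of $C$ of size $\min\{|C|,\kappa+b\}$, and let $G=\mathrm{Greedy}(f,C'\setminus D)$. Then $f(O)\le\rho'\,\mathbb E[f(G)]$.*

*Proof.* We reveal $C'$ gradually. At each step, examine the item of largest gain among the unexamined items of $C\setminus D$ that can be added to the current solution, with the same tie-breaking as Greedy. Accept it if it lies in $C'$, and reject it otherwise. Stop after $\kappa$ acceptances, or when no such item remains. The accepted items form $G$.

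Let $E$ be the set of rejected items, and let $\Gamma$ be the sum of their gains at the time of examination. The set $G$ is also the output of Greedy on $(C\setminus D)\setminus E$, so Lemma 8 applies to $O\setminus E$. By submodularity,
$$f(O)\le f\big((O\setminus E)\cup G\big)+\sum_{v\in E}f(v\mid G)\le(p+1)f(G)+\Gamma.$$
For additive $f$ we have $f(O)\le f(O\setminus E)+f(E)\le pf(G)+\Gamma$. In both cases, $f(O)\le\rho f(G)+\Gamma$.

Given the history, the next examined item and its gain are determined. We claim that it is accepted with probability at least $b/d$. This is clear if $C'=C$. Otherwise, fewer than $\kappa$ items of $C'$ have been revealed. The rest of $C'$ is then a uniformly random subset of more than $b$ items among the at most $d$ unexamined items of $C$, which proves the claim.

At each step, the expected rejected gain is thus at most $d/b-1$ times the expected accepted gain. Summing over the steps gives $\mathbb E[\Gamma]\le(d/b-1)\mathbb E[f(G)]$. ∎

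The next lemma says that the two players together account for the optimum.

**Lemma 10.** *For every fixed $D$ with $|D|\le d$, the sets of Step 4 satisfy*
$$(1-2\epsilon)f(\mathrm{OPT})\le\rho\,\mathbb E[f(S\setminus D)]+\mathbb E[f(\mathrm{OPT}\cap C)].$$

*Proof.* Step 1 does not change the optimal value, so we work on the remaining items and write $O=\mathrm{OPT}$. We may assume $f(O)>0$. Then one of the $\min\{|V|,d+1\}$ most valuable items survives, and so $\Delta\le f(O)$.

We use the regret bound for projected subgradient descent [17]. Suppose that every point of $K$ is within distance $r$ of $y^1$, the subgradients of the convex losses $\ell_t$ have norm at most $N$, and the step size is $r/(N\sqrt T)$. Then
$$\sum_{t=1}^T\big(\ell_t(y^t)-\ell_t(y)\big)\le rN\sqrt T\quad\text{for all }y\in K.$$
This holds even if $\ell_t$ depends on $y^t$.

Here we can take $r=\sqrt d$. The vector $h^t$ is supported on $S_t$, and $|h^t_v|\le a_vf(v)\le H$, so we can take $N=H\sqrt k$. Write $\mu=\frac1T\sum_t\ell_t(y^t)$. By the choice of $T$,
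$$\mu\le\frac1T\sum_t\ell_t(y)+\frac{\epsilon\Delta}\rho\quad\text{for all }y\in K.\tag{4}$$

For every set $X$ of at most $d$ items we have $\ell_t(\mathbf 1_X)\le f(S_t\setminus X)$. Taking $y=\mathbf 1_D$ in (4) therefore gives
$$\rho\mu\le\rho\,\mathbb E[f(S\setminus D)]+\epsilon f(O).\tag{5}$$
Next, take for $y$ the indicator of the $\min\{|V|,d\}$ most valuable items. Every other item has value at most $\Delta$, so (4) gives
$$\mu\le k\Delta+\epsilon\Delta/\rho\le2k\Delta.\tag{6}$$

Now fix $t$ and decompose $\mathbf 1=y^t+a\circ(\mathbf 1-y^t)+(\mathbf 1-a)\circ(\mathbf 1-y^t)$. The last vector vanishes on items with $f(v)\le H$. By subadditivity of $\hat f$,
$$f(O)\le\hat f(y^t\circ\mathbf 1_O)+g_{y^t}(O)+\sum_{v\in O:\,f(v)>H}(1-y^t_v)f(v).$$
We bound the three terms in turn.

- By Jensen's inequality, the first is at most $\mathbb E[f(O\cap C)\mid t]$.
- By Lemma 8, the second is at most $\rho\,\ell_t(y^t)$.
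- If $f(v)>H$, then $(1-y^t_v)H=g_{y^t}(\{v\})\le\ell_t(y^t)$, because Greedy starts with a best single item. Since $f(v)\le f(O)$ for $v\in O$, the third term is at most $kf(O)\ell_t(y^t)/H$.

Averaging over $t$ yields
$$f(O)\le\mathbb E[f(O\cap C)]+\rho\mu+\frac{k\mu}Hf(O).$$
By (6), $k\mu/H\le\epsilon$. Applying (5) proves the lemma. ∎

*Proof of Theorem 6.* Both branches of Step 5 return at most $\kappa+b$ items.

In the first branch, $S\setminus D$ is feasible and has at most $\kappa$ items, so Algorithm 2 returns all of it. In the second branch, condition on $C$ and apply Lemma 9 to $\mathrm{OPT}\cap C$. This is valid because $D$ does not depend on the random choices. Hence
$$\mathbb E[f(\mathrm{ALG})]\ge\frac{\rho}{\rho+\rho'}\,\mathbb E[f(S\setminus D)]+\frac{\rho'}{\rho+\rho'}\cdot\frac{\mathbb E[f(\mathrm{OPT}\cap C)]}{\rho'}\ge\frac{1-2\epsilon}{\rho+\rho'}\,f(\mathrm{OPT}),$$
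where the last step is Lemma 10. Finally, $\rho+\rho'=2\rho-1+d/b$. ∎

## VI. Conclusion

On a $p$-system with $p\ge2$, an efficient deletion-robust coreset must pay for the constraint twice. The optimal loss is exactly $2p$ for additive objectives, and it lies between $2p$ and $2p+2$ for submodular ones. About $(k+d)/p$ items are necessary and sufficient to come close to it.

Three questions remain. The first is to close the additive gap of $2$ for submodular objectives. The second is to find the optimal loss for intersections of $p$ matroids. Our hard instance does not belong to that class, since adding one item can force many others out of a solution. The third is whether a comparably small coreset can be built for that class in one pass.

## Appendix

### A. Omitted proofs

*Proof of Lemma 8.* For $o\in O$, let $w(o)=g(o\mid G)$ for the first claim and $w(o)=g(\{o\})$ for the second. In both cases it suffices to show $\sum_{o\in O}w(o)\le p\,g(G)$.

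The gains of Greedy are non-increasing. For $\tau>0$, let $G_\tau$ be the prefix of items chosen with gain at least $\tau$, and let $O_\tau=\{o\in O:w(o)\ge\tau\}$. We show that $|O_\tau|\le p|G_\tau|$.

If $|G_\tau|=\kappa$, then $|O_\tau|\le k\le p|G_\tau|$. Suppose that $|G_\tau|<\kappa$. Every $o\in O_\tau\setminus G_\tau$ has $g(o\mid G_\tau)\ge\tau$. If such an item could be added to $G_\tau$, Greedy would have made another step with gain at least $\tau$. Hence $G_\tau$ is a base of $G_\tau\cup O_\tau$, and again $|O_\tau|\le p|G_\tau|$.

Integrating over $\tau$ gives $\sum_{o\in O}w(o)\le p\,g(G)$. ∎

*Proof of Theorem 2.* In this proof, greedy runs until no item can be added. This only increases its value, so it has ratio $1/p$ for additive objectives by Lemma 8.

For $i=0,\dots,d$, let $S_i$ be the greedy solution on $U_i=V\setminus\bigcup_{j<i}S_j$. Keep $R=\bigcup_iS_i$. Given $D$, choose an $i$ with $S_i\cap D=\emptyset$, which exists because the $d+1$ sets are disjoint. Let $G$ be the greedy solution on $R\setminus D$, and return the better of $S_i$ and $G$.

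Write $O=\mathrm{OPT}$. Since $O\setminus R\subseteq U_i$ and $O\cap R\subseteq R\setminus D$,
$$f(O)\le f(O\setminus R)+f(O\cap R)\le pf(S_i)+pf(G)\le2pf(\mathrm{ALG}).$$
If greedy is replaced by exact optimization, the same inequalities hold with $1$ in place of $p$, for every submodular $f$. This proves the second statement.

It remains to show $f(O)\le p^2f(G)$ for additive $f$. Fix $\tau>0$ and let $W=\{v:f(v)\ge\tau\}$. Greedy considers items in decreasing order of value. So $S_i\cap W$ is a base of $U_i\cap W$, and $G\cap W$ is a base of $(R\setminus D)\cap W$.

Extend $S_i\cap W$ to a base $F$ of $W\setminus D$. No item of $U_i$ can be added in this extension, so $F\subseteq(R\setminus D)\cap W$. Using the $p$-system property twice,
$$|O\cap W|\le p|F|\le p^2|G\cap W|.$$
Integrating over $\tau$ gives $f(O)\le p^2f(G)$. ∎
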